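# The Price of Path Independence in Principal Component Analysis for Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, and in the space of labeled trees, forward and backward principal component analysis (PCA) return one nested sequence of subspaces, optimal in every dimension. We determine how far this path independence can fail in a real Banach space $X$ of any dimension. Data are fitted by linear subspaces in root mean square distance. Let $\kappa(X)$ be the least factor within which every finite data set has a nested sequence that is optimal in all dimensions at once. Let $d(X)$ be the Banach–Mazur distance from $X$ to a Hilbert space. We prove that
$$c\sqrt{d(X)}\le \kappa(X)\le d(X)$$
with an absolute constant $c>0$. Hence PCA is path independent up to a constant factor exactly when the norm is equivalent to an inner product norm.

Both bounds are sharp up to constants. The upper one is attained by $\ell_p^n$, and the lower one by a norm built from the root-to-leaf paths of a tree. As a consequence, the quadratic Kadets–Mityagin estimate in the complemented subspace theorem has the optimal order, and it holds in finite dimensions too.

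## 1. Introduction

Principal component analysis summarizes a data set by subspaces of low dimension. The *forward* approach adds one direction at a time, and the *backward* approach removes one direction at a time. In Euclidean space they give the same subspaces, and each of these is the best of its dimension. An analyst can therefore compute one list of components and decide afterwards how many to keep.

Wang and Marron (2007) and Aydın et al. (2009) developed PCA for populations of trees. Alfaro et al. (2012) proved that its forward and backward versions agree, and called this property *path independence*. Their common sequence is also optimal in every dimension, by the greedy theorem of Steel (2005). Alfaro et al. attribute the Euclidean case to orthogonality and describe the property as very rare elsewhere.

Later work has supplied further examples and substitutes. Tabaghi et al. (2023) obtain nested optimal subspaces in spaces of constant curvature. Schlather and Reinbott (2021) give conditions, amounting to a scalar product, under which forward and exhaustive PCA agree. Pennec (2018) and Szwagier and Pennec (2025) enforce nestedness by optimizing over whole sequences of subspaces. This raises two questions. How much does nestedness cost? Can the cost be small in a space that is far from Euclidean?

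We answer both questions for normed spaces. Our first goal is the inequality $c\sqrt{d(X)}\le\kappa(X)\le d(X)$. The upper bound comes from running classical PCA in a nearby inner product. The lower bound needs no smoothness or symmetry. It applies to every method that returns nested subspaces, including the forward and backward methods.

Next, we show that the square root is correct. There are spaces, arbitrarily far from Euclidean, in which every data set has nested subspaces within a factor $C\sqrt{d(X)}$ of the optimum. At the other extreme, $\kappa(\ell_p^n)$ has the same order as $d(\ell_p^n)$.

These results also settle a quantitative question about projections. Lindenstrauss and Tzafriri (1971) proved that a Banach space is isomorphic to a Hilbert space if all its finite-dimensional subspaces are ranges of projections of norm at most some $\lambda$. For infinite-dimensional spaces, Kadets and Mityagin (1973) obtained $d(X)\le C\lambda^2$. Figiel, Lindenstrauss and Milman (1977) treated finite dimensions with a larger exponent; see also Kalton (2008). As far as we know, it was not known whether the square is needed. We show that it is needed, and that it suffices in every dimension.

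Several ideas are borrowed.

- The closest predecessor of Lemma 3.1 is the example of Ostrovskii, presented in Oikhberg and Ostrovskii (2013), in which the Kolmogorov $n$-width of a set grows by a factor of order $\sqrt n$ on passing to a subspace of $\ell_1^{3n}$.
- Proposition 3.4 is a trace version of the Lindenstrauss–Tzafriri argument. Eigenvalues and complementation were connected by Johnson et al. (1979).
- Section 4 draws on random norms (Gluskin, 1981), on letting later coordinates encode earlier ones (Maurey and Rosenthal, 1977), and on the doubling method for incremental approximation (Lin et al., 2010).

We always compare a nested sequence with the optimal subspaces. We do not study when the two greedy methods agree on a suboptimal sequence, and we make no claim about running time.

The paper is organized as follows. Section 2 gives the definitions and an example. Section 3 develops the lower bound. Section 4 constructs the spaces that attain it, together with a backward algorithm for them. Section 5 contains the applications. The proofs are in the Appendix.

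## 2. PCA in Normed Spaces

All spaces are real and nonzero. The letters $c,C$ denote positive absolute constants, which may change from line to line. We let $d(X)$ be the infimum of the numbers $D$ for which some inner product norm satisfies $|x|\le\|x\|\le D|x|$ on $X$. It is standard that $d(X^*)=d(X)$, and that $d(X)$ is the supremum of $d(X_0)$ over the finite-dimensional subspaces $X_0$.

**Definition 2.1.** For a data set $\mathcal T=\{t_1,\dots,t_m\}\subset X$ and a linear subspace $V$, the **residual** of $V$ and the **optimal residual** in dimension $k$ are
$$R(V)=\Big(\frac1m\sum_i \operatorname{dist}(t_i,V)^2\Big)^{1/2},\qquad R_k=\inf_{\dim V\le k}R(V).$$

**Definition 2.2.** A **chain** is a sequence of subspaces $U_0\subseteq U_1\subseteq\cdots$ with $\dim U_k\le k$. It is **$\kappa$-optimal** if $R(U_k)\le\kappa R_k$ for all $k$. The **price of path independence**, $\kappa(X)\in[1,\infty]$, is the infimum of those $\kappa$ for which every finite data set in $X$ has a $\kappa$-optimal chain.

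**Lemma 2.3.** *A $\kappa$-optimal chain can be taken inside the span of the data. If $X_0$ is a subspace of $X$, then $\kappa(X_0)\le\kappa(X)$. Moreover, $\kappa(X)\le d(X)$.*

The first assertion is the source of the price, because in a general norm the best subspaces may leave the span of the data.

**Example 2.4.** In $\ell_\infty^4$, take the three points $(\tau,z_i)$, where $\tau$ is large and
$$z_1=(-1,1,1),\quad z_2=(1,-1,1),\quad z_3=(1,1,-1).$$
The first coordinate axis has residual $1$. A line of bounded residual inside the span of the data passes through a point $(\tau,z)$, with $z$ in the affine plane of the $z_i$. As $\tau\to\infty$, its distance from the $i$th point approaches $\|z-z_i\|_\infty$. By symmetry and convexity the best $z$ is $(1,1,1)/3$, at distance $4/3$ from each $z_i$. Hence $\kappa(\ell_\infty^4)\ge4/3$.

## 3. Equivalence of Path Independence and Orthogonality

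Example 2.4 uses one long direction. With many long directions, a good chain produces a good linear projection.

**Lemma 3.1.** *Let $\dim X=n<\infty$, and let $F\subseteq G\subseteq X^*$ be subspaces with $\dim F+\dim G\le n$. Then there is a projection from $G$ onto $F$ of norm at most $1+\kappa(X)$.*

We now look for a pair $F\subseteq G$ that has no good projection. In infinite dimensions, Dvoretzky's theorem supplies an auxiliary Euclidean space for this purpose. The next two lemmas make room for one in finite dimensions. In both, $E$ is a normed space of dimension $n\ge20$, and $s=\lfloor n/10\rfloor$. We write $\|M\|_{S_1}$ for the sum of the singular values of a matrix.

**Lemma 3.2.** *There are $x_1,\dots,x_s\in E$ and $y_1,\dots,y_s\in E^*$, with $\sum\|x_i\|^2\le1$ and $\sum\|y_j\|^2\le1$, such that $M=(y_j(x_i))_{j,i}$ satisfies $\|M\|_{S_1}\ge c\,d(E)$.*

**Lemma 3.3.** *Let $x_i\in E$, $y_j\in E^*$ and $a_j,b_i\in\ell_2^s$ be given for $1\le i,j\le s$. There are $w_j\in E$ and $\varphi_i\in E^*$ such that, for all indices,*
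$$\|w_j\|\le C|a_j|,\quad\|\varphi_i\|\le C|b_i|,\quad y_{j'}(w_j)=\varphi_i(x_{i'})=0,\quad\varphi_i(w_j)=\langle b_i,a_j\rangle .$$

**Proposition 3.4.** *Every normed space $E$ of finite dimension $n\ge20$ has subspaces $F\subseteq G$, with $\dim G\le n/5$, such that every projection from $G$ onto $F$ has norm at least $c\sqrt{d(E)}$.*

These statements give our first main result.

**Theorem 3.5.** *Every real Banach space $X$, of finite or infinite dimension, satisfies*
$$c\sqrt{d(X)}\le\kappa(X)\le d(X).$$
*In particular, $\kappa(X)<\infty$ if and only if $X$ is isomorphic to a Hilbert space.*

The proof of Lemma 3.1 works with $p$th powers in place of squares, for any $1\le p<\infty$. The lower bound therefore also holds for the sum of distances, which is the criterion used in tree space.

## 4. Dimension Reduction in a Norm Built from a Tree

In this section we show that the lower bound is attained. We start from a Euclidean norm, make some vectors $K$ times shorter, and make others $K$ times longer. This gives $d(X)$ of order $K^2$. To lose a factor $K^2$, a projection would have to turn short residuals into long ones. Arranging both kinds of vectors along the paths of a tree lets us avoid this.

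Fix $K=2^h$ with $h\ge2$, and put $L=K^2$. Let $b$ be a large integer. We write $o(1)$ for a quantity bounded by a function of $K$ and $b$ that tends to $0$ as $b\to\infty$. Set
$$\eta=b^{-1/4},\qquad\delta_a=b^{-8a}\ \ (1\le a\le h),\qquad\rho_L=b^{8h+2},\qquad\rho_l=\rho_{l+1}^4\ \ (1\le l<L).$$
Let $n_1\ge b^{8h}$ be a sufficiently large power of $b$, and put $n_{l+1}=\rho_ln_l$.

Take a rooted tree with $\rho_ln_l$ nodes at level $l$, for $1\le l\le L$, in which each node at level $l<L$ has $\rho_{l+1}$ children. The root has level $0$ and plays no further role. Let $H=H_1\oplus\dots\oplus H_L$ be an orthogonal sum inside $\ell_2$, with $\dim H_l=n_l$.

Each node $u$ at level $l$ receives two unit vectors $f_u,g_u\in H_l$. For a vector $\theta$ indexed by the nodes, write $f(\theta)=\sum\theta_uf_u$ and $g(\theta)=\sum\theta_ug_u$. Euclidean norms of vectors and operators are denoted by $|\cdot|$.

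**Lemma 4.1.** *For large $b$ and $n_1$, the vectors can be chosen so that the following hold at every level $l$, and also with $f$ and $g$ exchanged.*

1. *$\frac12\rho_l\,\mathrm{Id}\preceq\sum_uf_u\otimes f_u\preceq2\rho_l\,\mathrm{Id}$ on $H_l$.*
2. *Any $2n_l/b$ of the vectors $f_u,g_u$ have a Gram matrix within $\eta$ of the identity in operator norm.*
3. *For every operator $T$ on $H_l$ with $|T|\le1$, all but at most $bn_l$ nodes $u$ satisfy $|\langle Tf_u,g(\theta)\rangle|\le\eta|\theta|$ for every $\theta$ supported on at most $n_l/b$ nodes of level $l$.*

**Definition 4.2.** A set of nodes is **$a$-small** if it has at most $\delta_an_l$ nodes at each level $l$. An **$f$-generator** is a vector of one of two kinds:

- a **path generator** $f(\theta)$, where $\theta$ is supported on one root-to-leaf path and all $|\theta_u|\le1$;
- a **sparse generator** $\sum_{a=1}^hf(\theta^a)$, where $\theta^a$ has $a$-small support and $\sum_a2^{-a}|\theta^a|^2\le1$.

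We define $g$-generators in the same way. Let $p$ be the norm whose unit ball is the convex hull of the $f$-generators and the unit ball of $\ell_2$. Let $q(x)$ be the maximum of $\langle x,y\rangle$ over the $g$-generators $y$. The space $X_K$ is $\ell_2$ with the norm
$$\|x\|=\max\{p(x),q(x)\}.$$

By Lemma 4.1(2), sparse generators have Euclidean length at most $2\sqrt K\le K$, and
$$q(x)=o(1)\quad\text{for every $f$-generator }x.\tag{4.1}$$
Path generators have length at most $K$. The orthogonal projection onto any closed subspace containing $H$ has norm one in $X_K$.

**Lemma 4.3.** *For large $b$, both $X_K$ and its subspace $H$ have distance between $K^2/2$ and $K^2$ from Hilbert space.*

Next we describe distributions of residuals. All random vectors below live on finite probability spaces.

**Definition 4.4.** Let $\theta$ be a random vector supported on a fixed level $l$, with $\mathbb E|\theta|^2\le K$. The vector $f(\theta)$ is **thin** if one of the following holds:

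- (a) $\theta$ always has at most one nonzero entry;
- (b) for a fixed $a\ge2$, $\theta$ always has at most $\delta_an_l$ nonzero entries, and $\mathbb E\theta_u^2\le K/(\delta_{a-1}n_l)$ for all $u$.

It is **light** if (a) holds and $\mathbb E\theta_u^2\le1/(\sqrt{\rho_l}\,n_l)$ for all $u$. The same terms apply to $g(\theta)$.

**Lemma 4.5.** *Let $\xi$ be light for one of the families $f,g$, and let $\zeta$ be thin for the other, with any joint distribution. Then $\mathbb E|\langle T\xi,\zeta\rangle|\le o(1)|T|$ for every nonrandom operator $T$ on $\ell_2$.*

The remaining parts of a distribution are handled by changing the inner product. For a tuple $S=(S_1,\dots,S_h)$, with $S_a$ being $a$-small, put
$$A_S^f=\sum_a2^a\sum_{u\in S_a}f_u\otimes f_u,\qquad |x|_S^2=\langle(\mathrm{Id}+A_S^f)^{-1}x,x\rangle .$$
Define $A_S^g$ likewise, and let $\mathcal B$ be the convex hull of all the $A_S^g$. Each of these operators has Euclidean norm at most $4K$.

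**Lemma 4.6.** *Let $\xi=s\gamma$, where $\gamma$ is a random $f$-generator and $s\ge0$ is random with $\mathbb Es^2\le1$. There are a nonrandom tuple $S$ and a decomposition $\xi=\xi^0+\xi^1+\xi^2$ such that:*

1. *each $\xi^\alpha$ is $s$ times an $f$-generator;*
2. *$\mathbb E|\xi^\alpha|_S^2\le CK^\alpha$ for $\alpha=0,1,2$;*
3. *$\xi^1$ is a sum of at most $hL$ thin vectors, and $\xi^2$ is a sum of $L$ light vectors.*

*The same holds for $g$.*

The following algorithm starts from the span of the data and removes dimensions in batches.

**Algorithm 4.7** (Backward algorithm).

**Input:** A data set in $X_K$, rescaled so that every nonzero $R_k$ exceeds $1$.

**Output:** A chain.

Work in the span of $H$ and the data, which does not change any $R_k$. For $j\ge0$, let $k_j$ be the least $k$ with $R_k\le8^j$, and let $V_j$ attain $R_{k_j}$. Let $t$ be a uniformly random data point, let $v_j$ be a nearest point to $t$ in $V_j$, and put $r_j=t-v_j$.

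Set $W_0=V_0$ and $A_0=0$. Perform these steps for $j=1,2,\dots$, up to the first $j$ with $k_j=0$.

1. Put $s=8^{-j}\|r_j\|$. Using the definition of $p$, write $8^{-j}r_j=z_j+\mathbb E[\xi_j\mid t]$, where $|z_j|\le s$ and $\xi_j$ is $s$ times a random $f$-generator. Apply Lemma 4.6 to get $S$ and $\xi_j^0,\xi_j^1,\xi_j^2$. Replace $\xi_j^0$ by $\xi_j^0+z_j$.
2. Put $A_j=(A_{j-1}+A_S^f)/2$. For $B\in\mathcal B$, define
$$G_{j,B}(x)=\langle(\mathrm{Id}+A_j)^{-1}x,x\rangle+\langle Bx,x\rangle .$$
3. Among the projections onto $W_{j-1}$ of Euclidean norm at most $5K$, choose $P_j$ to minimize
$$\Psi_j=\max_{B\in\mathcal B}\ \sum_{i=1}^j\sum_{\alpha=0}^24^{i-j}K^{-\alpha}\,\mathbb E\,G_{j,B}(T_{ji}\xi_i^\alpha).$$
Here $T_{jj}=P_j$, and $T_{ji}=(\mathrm{Id}-P_j)T_{j-1,i}$ for $i<j$.
4. Put $W_j=P_jV_j$.

Return $U_k=W_j$, where $j$ is the least index with $k_j\le k$.

Our second main result is the guarantee for this algorithm.

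**Theorem 4.8.** *If $b$ is large enough in terms of $K$, Algorithm 4.7 returns a $CK$-optimal chain for every finite data set in $X_K$. Hence there are spaces $X$, both finite-dimensional and infinite-dimensional, with $d(X)$ finite and arbitrarily large and $\kappa(X)\le C\sqrt{d(X)}$.*

## 5. Applications

### 5.1. The spaces $\ell_p^n$

For these norms the upper bound of Theorem 3.5 has the right order.

**Theorem 5.1.** *For all $n$ and $1\le p\le\infty$,*
$$c\,n^{|1/p-1/2|}\le\kappa(\ell_p^n)\le n^{|1/p-1/2|}.$$

John's theorem gives $d(X)\le\sqrt n$ in dimension $n$, so $\ell_1^n$ has the largest possible price up to a constant. The labeled trees inside a support tree with $n$ nodes form a subset of $\ell_1^n$, through their indicator vectors. The path independence found by Alfaro et al. is therefore not inherited from the surrounding norm. It depends on the restriction to trees and tree-lines.

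### 5.2. Complemented subspaces

Let $\lambda(Y)$ be the supremum, over the finite-dimensional subspaces $F$ of $Y$, of the least norm of a projection from $Y$ onto $F$.

**Theorem 5.2.** *Every real Banach space $Y$, of finite or infinite dimension, satisfies $d(Y)\le C\lambda(Y)^2$. There are spaces of both kinds with $d(Y)$ finite and arbitrarily large and $d(Y)\ge c\lambda(Y)^2$.*

The infinite-dimensional case of the first sentence is the theorem of Kadets and Mityagin.

## 6. Appendix

**Proof of Lemma 2.3:**

Let the data span a subspace $W$ of dimension $r$. Since $R_r=0$, a $\kappa$-optimal chain has $U_r=W$. We may replace all later members by $W$. For data in $X_0$, the chain then lies in $X_0$, where the optimal residuals are at least those in $X$. This proves the first two claims.

If $|x|\le\|x\|\le D|x|$, the classical principal subspaces for $|\cdot|$ form a $D$-optimal chain for $\|\cdot\|$. ∎

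**Proof of Lemma 3.1:**

Assume $F\ne0$. Let $U\subseteq W\subseteq X$ be the annihilators of $G$ and $F$, and put $Q=X/W$ and $k=\dim U$. By hypothesis $\dim Q\le k$. A *section* is a linear right inverse $\sigma:Q\to X/U$ of the quotient map. Its adjoint is a projection from $G$ onto $F$ of the same norm.

Fix $\kappa>\kappa(X)$. We first show that every finite spanning family $(q_i)$ in $Q$ has a section with
$$\sum_i\|\sigma q_i\|^2\le(1+\kappa)^2\sum_i\|q_i\|^2.\tag{6.1}$$

Order the family so that $q_1,\dots,q_r$ is a basis. Choose representatives $z_i\in X$ of $q_i$ with $\|z_i\|=\|q_i\|$, a linear right inverse $\sigma_0:Q\to X$, and a linear injection $J:Q\to U$. Complete $Jq_1,\dots,Jq_r$ to a basis of $U$ by vectors $u_a$. For large $\tau$, take the data set consisting of the points $\tau u_a$ and
$$t_i=\tau Jq_i+\sigma_0q_i-z_i .$$
All these points lie in $W$. The span of $(\tau J+\sigma_0)Q$ and the $u_a$ has dimension at most $k$, and its sum of squared distances to the data is at most $\sum\|q_i\|^2$.

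By Lemma 2.3, some $V\subseteq W$ of dimension at most $k$ contains points $v_i=t_i+e_i$ and $v_a'=\tau u_a+e_a'$ with
$$\sum\|e_i\|^2+\sum\|e_a'\|^2\le\kappa^2\sum\|q_i\|^2.$$
Let $\tau\to\infty$ along a sequence on which $e_i\to e_i^\infty$. We have $v_i/\tau\to Jq_i$ and $v_a'/\tau\to u_a$. So $v_1,\dots,v_r$ and the $v_a'$ eventually form a basis of $V$. The coordinates of $v_i$ in this basis converge to those of $Jq_i$ in the chosen basis of $U$. In particular, its coordinates on the $v_a'$ tend to zero.

Modulo $U$, the $v_a'$ stay bounded, and $v_i$ converges to $w_i=\sigma_0q_i-z_i+e_i^\infty\in W/U$. Passing to the limit in the coordinate expansions shows that $w_i=\Lambda q_i$ for a linear map $\Lambda:Q\to W/U$. Then $\sigma=\sigma_0-\Lambda$, taken modulo $U$, is a section with $\sigma q_i=z_i-e_i^\infty$. This proves (6.1).

Now let $(q_i)$ be a finite $\varepsilon$-net of the unit sphere of $Q$. Rescaling its members in (6.1) gives
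$$\inf_\sigma\sum_i\mu_i\|\sigma q_i\|^2\le(1+\kappa)^2$$
for every positive probability vector $\mu$, and hence for every probability vector. The sum is convex in $\sigma$ and linear in $\mu$. The minimax theorem gives $\inf_\sigma\max_i\|\sigma q_i\|\le1+\kappa$, so $\inf_\sigma\|\sigma\|\le(1+\kappa)/(1-\varepsilon)$. Let $\varepsilon\to0$ and $\kappa\to\kappa(X)$. The infimum is attained because the dimension is finite. ∎

**Proof of Lemma 3.2:**

We use two known results.

- The Hilbert factorization criterion (Pisier, 1986, Chapter 2) says that $d(E)$ is the supremum of $(\sum_j\|\sum_io_{ji}x_i\|^2)^{1/2}$ over orthogonal matrices $(o_{ji})$ of any size and vectors with $\sum\|x_i\|^2\le1$.
- Batson, Spielman and Srivastava (2012) show that for any finite family $v_i\in\mathbb R^r$ there are weights $\omega_i\ge0$, at most $4r$ of them nonzero, with $\sum v_i\otimes v_i\preceq\sum\omega_iv_i\otimes v_i\preceq9\sum v_i\otimes v_i$.

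By the first result and duality, there are finite families as in the lemma, of unrestricted size, with $\|M\|_{S_1}\ge d(E)/2$.

Apply the second result to $v_i=(x_i,\|x_i\|)$, and replace $x_i$ by $\sqrt{\omega_i}\,x_i/3$. The last coordinate shows that $\sum\|x_i\|^2\le1$ still holds. The new matrix $M'$ satisfies $M'M'^{\mathsf T}\succeq MM^{\mathsf T}/9$, so $\|M'\|_{S_1}\ge\|M\|_{S_1}/3$. Do the same with the $y_j$.

Each family now has at most $4(n+1)\le100s$ nonzero members. Divide each into $100$ groups of size $s$, padding with zeros. By the triangle inequality, one of the $10^4$ blocks of the matrix has $S_1$ norm at least $c\,d(E)$. ∎

**Proof of Lemma 3.3:**

We use two more known results, both proved in Pisier (1989, Chapters 6 and 7).

- By Milman's ellipsoid theorem, $E$ has an inner product, with unit ball $D$, such that the unit ball $B$ of $E$ and its polar $B^\circ$ are each covered by $e^{Cn}$ translates of $D$.
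- By the volume ratio theorem of Szarek and Tomczak-Jaegermann, if a symmetric convex body in $\mathbb R^r$ contains the Euclidean unit ball and has at most $A^r$ times its volume, then for $1\le s<r$ it has a central section of codimension $s$ and radius at most $(CA)^{r/s}$.

Identify $E^*$ with $E$ through this inner product, and write $\Pi_F$ for orthogonal projection onto $F$. Let $\dim F\ge n/2$. The body $\Pi_F(B^\circ+D)$ contains $D\cap F$ and is covered by $e^{Cn}$ translates of $2(D\cap F)$. Since $s\ge n/20$, there is $F'\subseteq F$, of codimension $s$ in $F$, with $(\Pi_FB^\circ)\cap F'\subseteq CD$. Taking polars in $F'$ gives
$$\Pi_{F'}(B\cap F)\supseteq c\,(D\cap F').\tag{6.2}$$
The same argument applies with $B$ and $B^\circ$ exchanged.

Apply (6.2) to $B$ and $F_1=\bigcap_j\ker y_j$, obtaining $F_1'$. Let $N$ be the orthogonal complement of $F_1'$ in $F_1$. Apply it again to $B^\circ$ and $F_2=(N+\operatorname{span}\{x_i\})^\perp$, obtaining $F_2'$. The space $F_1'\cap F_2'$ has dimension at least $n-5s\ge s$, so we may place the $a_j$ and $b_i$ in it isometrically.

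There are now $w_j\in F_1$ with $w_j-a_j\in N$ and $\|w_j\|\le C|a_j|$. There are also $\varphi_i\in F_2$ with $\Pi_{F_2'}\varphi_i=b_i$ and dual norm at most $C|b_i|$. The two vanishing conditions follow from the definitions of $F_1$ and $F_2$. Finally, $\varphi_i\perp N$ and $a_j\in F_2'$, so $\langle\varphi_i,w_j\rangle=\langle\varphi_i,a_j\rangle=\langle b_i,a_j\rangle$. ∎

**Proof of Proposition 3.4:**

Take $x_i,y_j,M$ from Lemma 3.2, and put $\mu=\|M\|_{S_1}$. The singular value decomposition gives $a_j,b_i\in\ell_2^s$ with $\langle b_i,a_j\rangle=M_{ji}/\mu$ and $\sum|a_j|^2=\sum|b_i|^2=1$. Take $w_j,\varphi_i$ from Lemma 3.3. On $G=\operatorname{span}\{x_i,w_j\}$ define
$$Zx=\sum_i\varphi_i(x)x_i+\sum_jy_j(x)w_j .$$
The nonzero eigenvalues of $Z$, with multiplicity, are those of
$$\begin{pmatrix}0&M^{\mathsf T}/\mu\\ M&0\end{pmatrix}.$$
They are $\pm\sigma/\sqrt\mu$, where $\sigma$ runs over the nonzero singular values of $M$.

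Let $F$ be the sum of the generalized eigenspaces of $Z$ for its positive eigenvalues. If $P$ projects $G$ onto $F$, then $ZP$ maps $G$ into $F$ and equals $Z$ on $F$. Therefore
$$\sqrt\mu=\operatorname{tr}(ZP)=\sum_i\varphi_i(Px_i)+\sum_jy_j(Pw_j)\le C\|P\|,$$
by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.5:**

The upper bound is in Lemma 2.3. If $20\le\dim X<\infty$, apply Proposition 3.4 to $X^*$ and then Lemma 3.1. This gives
$$2\kappa(X)\ge1+\kappa(X)\ge c\sqrt{d(X)}.$$
In smaller dimensions $d(X)\le\sqrt{20}$, and the bound follows from $\kappa(X)\ge1$. In infinite dimensions, use Lemma 2.3 and take the supremum over finite-dimensional subspaces. ∎

**Proof of Lemma 4.1:**

Choose all the vectors independently and uniformly on the spheres. Fix a level and write $n=n_l$ and $\rho=\rho_l$. For fixed $K$ we have $\log\rho=O(\log b)$, so
$$b^{-1}\log(5e\rho b)=o(1)\,\eta^2.\tag{6.3}$$

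Two standard facts about $N$ independent uniform unit vectors in $\mathbb R^n$ are proved in Vershynin (2012, Sections 5.4 and 5.6).

- If $N\ge Cn$, their frame operator lies between $\frac N{2n}\mathrm{Id}$ and $\frac{2N}n\mathrm{Id}$, with probability at least $1-2e^{-cn}$.
- If $n\ge C\eta^{-2}k\log(eN/k)$, every $k$ of them have a Gram matrix within $\eta$ of the identity, with probability at least $1-2e^{-c\eta^2n}$.

With (6.3), these give (1) and (2).

For (3), condition on a choice of the $g_u$ for which $|g(\theta)|\le\sqrt2|\theta|$ whenever $\theta$ has at most $n/b$ nonzero entries. Let $\phi(z)$ be the maximum of $\langle z,g(\theta)\rangle$ over such $\theta$ with $|\theta|\le1$. Take a $1/2$-net of the unit ball for each support. Together these nets have at most $(5e\rho b)^{n/b}$ points, and $\phi(z)$ is at most twice the maximum over them.

For a unit vector $z$, we have $\Pr(\langle f_u,z\rangle>x)\le e^{-nx^2/2}$. Hence, for fixed $T$ with $|T|\le1$,
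$$\Pr\big(\phi(Tf_u)>\eta/2\big)\le(5e\rho b)^{n/b}e^{-n\eta^2/64}\le e^{-n\eta^2/100}.$$

The contractions on $H_l$ have an $\eta/4$-net of size at most $(9/\eta)^{n^2}$. The probability that some member of the net has $bn$ nodes with $\phi(Tf_u)>\eta/2$ is at most
$$(9/\eta)^{n^2}\,2^{\rho n}\,e^{-b\eta^2n^2/100}.$$
Since $b\eta^2=\sqrt b$, this tends to zero as $n\to\infty$, once $b$ is large. Passing from the net to an arbitrary contraction changes $\phi(Tf_u)$ by less than $\eta/2$. A union bound over the levels and the two families completes the proof. ∎

**Proof of Lemma 4.3:**

All generators have Euclidean length at most $K$. So $|x|/K\le\|x\|\le K|x|$, which gives the upper bound.

For the lower bound, suppose that $\langle Ax,x\rangle\le\|x\|^2\le D^2\langle Ax,x\rangle$ on $H$, with $A$ positive definite. Let $\theta$ have independent random signs along a uniformly random root-to-leaf path. By Lemma 4.1(1), the covariances of $f(\theta)$ and $g(\theta)$ both dominate
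$$\Sigma=\bigoplus_l(2n_l)^{-1}\mathrm{Id}_{H_l}.$$
By (4.1), $\|f(\theta)\|\le1$, so $\operatorname{tr}(A\Sigma)\le1$. The functional $g(\theta)$ has norm at most $1$, so $\operatorname{tr}(A^{-1}\Sigma)\le D^2$. The Cauchy–Schwarz inequality gives $D\ge\operatorname{tr}\Sigma=L/2$. ∎

**Proof of Lemma 4.5:**

By symmetry, let $\xi=xf_u$ be light at level $l$, where the scalar $x$ and the node $u$ are random. Let $\zeta=g(\theta)$ be thin at level $l'$. We may assume that $T$ maps $H_l$ to $H_{l'}$ and that $|T|\le1$.

Suppose first that $l=l'$. The exceptional nodes of Lemma 4.1(3) contribute at most $b/\sqrt{\rho_l}=o(1)$ to $\mathbb Ex^2$. At these nodes $|\langle Tf_u,\zeta\rangle|\le\sqrt2|\theta|$, and at all others it is at most $\eta|\theta|$. The Cauchy–Schwarz inequality gives the claim.

Now let $l\ne l'$. For a node $v$ at level $l'$, put $w_v=|T^*g_v|/\sqrt{n_l}$. We have
$$\sum_vw_v^2\le2\rho_l^{1/4},\qquad\sum_{v\in\Omega}w_v^2\le2\quad\text{if }|\Omega|\le n_{l'}/b.\tag{6.4}$$
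For $l'>l$, the first bound follows from Lemma 4.1(1) and $\operatorname{tr}(TT^*)\le n_l$. For $l'<l$, it holds because level $l'$ has at most $n_l$ nodes. The second bound follows from Lemma 4.1(2) and the same trace estimate.

For each $v$, let $E_v$ consist of the $n_l/b$ nodes $u$ at level $l$ with the largest $|\langle Tf_u,g_v\rangle|$. By Lemma 4.1(2),
$$\sum_{u\in E_v}\langle Tf_u,g_v\rangle^2\le2n_lw_v^2,\qquad|\langle Tf_u,g_v\rangle|\le\sqrt{2b}\,w_v\quad(u\notin E_v).$$
Expand $\langle T\xi,\zeta\rangle=\sum_vx\theta_v\langle Tf_u,g_v\rangle$. Lightness gives
$$\mathbb E\sum_{v:\,u\in E_v}x^2\langle Tf_u,g_v\rangle^2\le\frac2{\sqrt{\rho_l}}\sum_vw_v^2=o(1).$$
So the terms with $u\in E_v$ contribute $o(1)$, by the Cauchy–Schwarz inequality.

The other terms total at most $\sqrt{2b}\,|x|\sum_v|\theta_v|w_v$. It therefore suffices to prove
$$\mathbb E\Big(\sum_v|\theta_v|w_v\Big)^2\le CKb^{-4}.\tag{6.5}$$
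In case (a) of Definition 4.4, this follows from $w_v^2\le1/n_l\le b^{-4}$.

In case (b), let $\Omega$ consist of the $b^4\delta_an_{l'}$ nodes with the largest $w_v$. Outside $\Omega$, (6.4) gives $w_v^2\le2/(b^4\delta_an_{l'})$. Since $\theta$ has at most $\delta_an_{l'}$ nonzero entries,
$$\sum_v|\theta_v|w_v\le\Big(2\sum_{v\in\Omega}\theta_v^2\Big)^{1/2}+\sqrt2\,b^{-2}|\theta|.$$
Also $\mathbb E\sum_{v\in\Omega}\theta_v^2\le Kb^4\delta_a/\delta_{a-1}=Kb^{-4}$. This proves (6.5). ∎

**Proof of Lemma 4.6:**

Consider the map $\Gamma(z,(\theta^a))=z+\sum_a2^{a/2}f(\theta^a)$, with $\theta^a$ supported on $S_a$. It satisfies $\Gamma\Gamma^*=\mathrm{Id}+A_S^f$. Therefore
$$\Big|z+\sum_af(\theta^a)\Big|_S^2\le|z|^2+\sum_a2^{-a}|\theta^a|^2\qquad\text{if }\operatorname{supp}\theta^a\subseteq S_a.\tag{6.6}$$
We treat the two kinds of generator separately, setting each to zero on the event where the other occurs. Every part is obtained by deleting coefficients, which gives (1).

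*Sparse generators.* Write $\xi=\sum_af(\theta^a)$ with $\sum_a2^{-a}|\theta^a|^2\le s^2$. For $a\ge2$, let $S_{a-1}$ contain, at each level $l$, the $\delta_{a-1}n_l$ nodes with the largest $\mathbb E(\theta_u^a)^2$. Put
$$\xi^0=f(\theta^1)+\sum_{a\ge2}f(\theta^a|_{S_{a-1}}),\qquad\xi^1=\xi-\xi^0,\qquad\xi^2=0.$$
By (6.6) with $z=f(\theta^1)$, we have $|\xi^0|_S^2\le4s^2$. Also $|\xi^1|_S^2\le|\xi^1|^2\le4Ks^2$.

Since $\mathbb E|\theta^a|^2\le K$, every node of level $l$ outside $S_{a-1}$ has $\mathbb E(\theta_u^a)^2\le K/(\delta_{a-1}n_l)$. So $\xi^1$ is a sum of $(h-1)L$ thin vectors.

*Path generators.* Let $m(u)$ be the expectation of $s^2$ times the indicator that the path contains $u$. These masses sum to at most $1$ on any set of nodes none of which is an ancestor of another. Call a node at level $l$

- *heavy* if $m(u)\ge1/(\delta_hn_l)$;
- *light* if $m(u)\le1/(\sqrt{\rho_l}\,n_l)$;
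- *critical* otherwise.

Let $S_h$ be the set of heavy nodes, which is $h$-small. Let $\xi^0,\xi^1,\xi^2$ be the parts of $\xi$ on the critical, heavy and light nodes, respectively. Then $\xi^1$ is a sum of $L$ thin vectors, and $\xi^2$ is a sum of $L$ light vectors. By (6.6),
$$|\xi^1|_S^2\le Ls^2/K=Ks^2,\qquad|\xi^2|_S^2\le K^2s^2.$$

It remains to bound $\mathbb E|\xi^0|^2$, which is at most the total mass of the critical nodes. Those with no critical proper ancestor have total mass at most $1$.

For the others, fix levels $k<l$. Level $k$ has at most $\sqrt{\rho_k}\,n_k$ critical nodes, and each has $\rho_ln_l/(\rho_kn_k)$ descendants at level $l$. The critical nodes among these descendants have total mass at most
$$\sqrt{\rho_k}\,n_k\cdot\frac{\rho_ln_l}{\rho_kn_k}\cdot\frac1{\delta_hn_l}=\frac{\rho_l}{\sqrt{\rho_k}\,\delta_h}\le\frac1{\rho_L\delta_h}=b^{-2}.$$
Thus $\mathbb E|\xi^0|_S^2\le1+L^2b^{-2}\le2$. ∎

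**Proof of Theorem 4.8:**

By Definition 4.2, $A_S^fx$ is $\langle A_S^fx,x\rangle^{1/2}$ times a sparse $f$-generator. The same statement for $g$ gives
$$\langle Bx,x\rangle\le q(x)^2\qquad(B\in\mathcal B).\tag{6.7}$$

*Step 1: $\Psi_j$ stays bounded.* By (4.1), the vector $z_j$ in the algorithm has $q(z_j)\le2s$. Also $\mathrm{Id}+A_j\succeq\frac12(\mathrm{Id}+A_S^f)$. Lemma 4.6, (4.1) and (6.7) therefore give
$$\mathbb E\,G_{j,B}(\xi_j^\alpha)\le CK^\alpha\qquad(B\in\mathcal B).$$
Similarly, $\mathrm{Id}+A_j\succeq\frac12(\mathrm{Id}+A_{j-1})$ gives $G_{j,B}\le2G_{j-1,B}$.

Fix $B$, and let $P$ be the projection onto $W_{j-1}$ that is orthogonal for the quadratic form $G_{j,B}$. This form lies between $|x|^2/(5K)$ and $5K|x|^2$, so $|P|\le5K$. Neither $P$ nor $\mathrm{Id}-P$ increases $G_{j,B}$. For this $B$ and this choice of $P_j$, the sum in step 3 of the algorithm is at most $\frac12\Psi_{j-1}+C$, where $\Psi_0=0$.

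That sum is convex in $P_j$ and affine in $B$, and both range over compact convex sets. The minimax theorem gives $\Psi_j\le\frac12\Psi_{j-1}+C$. Hence
$$\mathbb E\,G_{j,B}(T_{ji}\xi_i^\alpha)\le C4^{j-i}K^\alpha\qquad\text{for all }B\in\mathcal B.\tag{6.8}$$
We also have $|T_{ji}|\le(6K)^{j-i+1}$.

*Step 2: from the quadratic forms to the norm.* Fix $i\le j$ and $\alpha$. Put $m=j-i$ and $e=T_{ji}\xi_i^\alpha$. Write $e=e'+e''$, where
$$e'=(\mathrm{Id}+A_j)^{-1}e,\qquad e''=A_je',$$
and put
$$Q=\langle(\mathrm{Id}+A_j)^{-1}e,e\rangle=|e'|^2+\langle A_je',e'\rangle .$$
The operator $A_j$ is a convex combination of $0$ and operators $A_S^f$. So $e''$ is $\sqrt Q$ times a convex combination of $f$-generators. Consequently,
$$p(e)\le2\sqrt Q,\qquad q(e'')\le o(1)\sqrt Q.$$
By (6.8), $(\mathbb E\,p(e)^2)^{1/2}\le C2^mK$.

To estimate $q(e)$, choose $\zeta=s\gamma$, with $\gamma$ a random $g$-generator and $\mathbb Es^2\le1$, such that
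$$(\mathbb E\,q(e)^2)^{1/2}=\mathbb E\langle e,\zeta\rangle .$$
Apply Lemma 4.6 for $g$, obtaining a tuple $S'$ and parts $\zeta^0,\zeta^1,\zeta^2$. Put $B=A_{S'}^g$. By (6.7),
$$\langle(\mathrm{Id}+B)e',e'\rangle^{1/2}\le|e'|+\langle Be,e\rangle^{1/2}+q(e'')\le3\,G_{j,B}(e)^{1/2}.$$
Also $|\langle e'',\zeta^\beta\rangle|\le s\,q(e'')$. Apply the Cauchy–Schwarz inequality for $\mathrm{Id}+B$ and its inverse, together with (6.8) and Lemma 4.6(2). This gives
$$\mathbb E|\langle e,\zeta^\beta\rangle|\le C2^mK^{(\alpha+\beta)/2}.$$

If $\alpha+\beta\le2$, this is at most $C2^mK$. If $\alpha+\beta\ge3$, one of $\xi_i^\alpha,\zeta^\beta$ is a sum of light vectors and the other is a sum of thin vectors. Lemma 4.5, applied to $T_{ji}$ or its adjoint, then gives the second bound $o(1)|T_{ji}|$. Altogether,
$$\big(\mathbb E\|T_{ji}\xi_i^\alpha\|^2\big)^{1/2}\le C2^mK+\min\big\{C2^mK^2,\ o(1)(6K)^{m+1}\big\}.\tag{6.9}$$

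*Step 3: the residuals.* Put $e_0=0$ and $e_j=t-P_jv_j$. Since $t-e_{j-1}\in W_{j-1}$, we have
$$e_j=(\mathrm{Id}-P_j)e_{j-1}+P_jr_j=\sum_{i=1}^jT_{ji}r_i .$$
Also $r_i=8^i\,\mathbb E[\xi_i^0+\xi_i^1+\xi_i^2\mid t]$. Jensen's inequality and (6.9) give
$$\frac{R(W_j)}{8^j}\le CK\sum_{m\ge0}4^{-m}+CK^2\sum_{m\ge h}4^{-m}+o(1)\sum_{m<h}(6K)^{m+1}.$$
Since $4^h=K^2$, the right side is at most $CK$ once $b$ is large in terms of $K$. This choice of $b$ does not depend on the data.

The spaces $W_j$ decrease and $\dim W_j\le k_j$, so the output is a chain. Let $U_k=W_j$ as in the algorithm. If $j=0$, its residual is zero. Otherwise $k<k_{j-1}$, so $R_k>8^{j-1}$ and $R(U_k)\le CKR_k$.

Thus $\kappa(H)\le\kappa(X_K)\le CK$. Lemma 4.3 completes the proof. ∎

**Proof of Theorem 5.1:**

The upper bound follows from $d(\ell_p^n)\le n^{|1/p-1/2|}$. For the lower bound, assume $n\ge4$, and let $p'$ be the conjugate exponent. We use the subspace of Sobczyk (1941).

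Choose a power of two $s$ with $n/4<s\le n/2$, and let $G=\ell_{p'}^s\subseteq(\ell_p^n)^*$. Let $Z$ be the normalized Walsh matrix of order $s$. It is symmetric and orthogonal, its trace is zero, and its entries are $\pm s^{-1/2}$. Let $F=\ker(Z-\mathrm{Id})$.

A projection $P$ from $G$ onto $F$ satisfies, in the standard basis,
$$\frac s2=\operatorname{tr}(ZP)=\sum_i\langle Pe_i,Ze_i\rangle=\sum_i\langle PZe_i,e_i\rangle .$$
The two sums are at most $s\|P\|s^{1/p-1/2}$ and $s\|P\|s^{1/p'-1/2}$, respectively. Hence $\|P\|\ge\frac12s^{|1/p-1/2|}$, and Lemma 3.1 applies. ∎

**Proof of Theorem 5.2:**

For the first claim, apply Proposition 3.4 to the finite-dimensional subspaces of $Y$ and take the supremum. Subspaces of dimension below $20$ affect only the constant.

For the second, let $Y=X_K^*$, identified with $\ell_2$ as a vector space. Let $F\subset Y$ be finite-dimensional, and put $G=F+H$. Choose a finite-dimensional subspace $X_0\supseteq G$ of $X_K$ with $\dim X_0\ge2\dim G$.

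The orthogonal projection onto $X_0$ has norm one, so $X_0^*$ is $X_0$ with the norm of $Y$. Lemmas 2.3 and 3.1 and Theorem 4.8 give a projection from $G$ onto $F$ of norm at most $CK$. Compose it with the orthogonal projection onto $G$, which has norm one in $Y$.

Thus $\lambda(Y)\le CK$, while $d(Y)\ge K^2/2$ by Lemma 4.3. The same two bounds hold for the finite-dimensional subspace $H$ of $Y$. ∎
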